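# Estimation Error in the Intercept Model by One Gradient Expansion

Claude

*Autonomous unpublished manuscript*

## 1 Hard Constraint

We study the problem of Hu (2021),

$$\begin{aligned}
\min_{U,\Theta_r}\quad & \mathcal L=\sum_{k=1}^K\langle S_k,\Omega_k\rangle-\log\det\Omega_k\\
\text{s.t.}\quad & \Omega_k=\Theta_0+\sum_{r=1}^R u_{kr}\Theta_r\succ0,\\
& \|\Theta_r\|_0\le s_r\quad(0\le r\le R),\qquad \|u_r\|=1,\quad \langle u_r,\mathbf 1\rangle=0\quad(r\in[R]).
\end{aligned}\tag{1}$$

Here the $\Theta_r$ are symmetric $p\times p$ matrices, $p\ge2$, and $s_r\le p^2$. The membership matrix $U$ has columns $u_r$ and at most one nonzero entry in each row.

This section gives a short proof of Hu's main result, the error bounds for a local minimizer of (1), for $n$ above an explicit threshold. Section 2 proves Hu's bounds for the penalized problem, with constants that depend on $K$ and on the ratios of the sparsity levels. It also shows that the dependence on those ratios cannot be dropped.

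**Notations.**

1. Stars mark the true parameters, which are feasible. Write $I_r=\{k:u_{kr}\ne0\}$ and $I_{ar}=I_a^*\cap I_r$. As in Hu (2021), no category has only an intercept, so the true groups $I_r^*$ partition $[K]$.
2. The matrices $S_k$ are independent, and $S_k$ is the average of $yy^\top$ over $n$ independent draws $y\sim\mathcal N_p(0,\Sigma_k)$, where $\Sigma_k=(\Omega_k^*)^{-1}$. Put $W_k=S_k-\Sigma_k$.
3. Fix $\kappa\ge1$ such that every $\Sigma_k$ has its eigenvalues in $[\kappa^{-1},\kappa]$ and $\theta_r:=\|\Theta_r^*\|_F\ge\kappa^{-1}$ for $r\in[R]$. Such a $\kappa$ exists whenever the $\Theta_r^*$ are nonzero. The constant $C\ge1$ and the constants in $O(\cdot)$ depend only on $\kappa$.
4. The errors are $\Delta_0=\Theta_0-\Theta_0^*$ and $\Delta_{ar}=\Theta_r-\Theta_a^*$. We abbreviate $\Delta_{rr}$ to $\Delta_r$.
5. Put $s=\sum_{r=0}^Rs_r$ and $s_{\min}=\min_{0\le r\le R}s_r$. Fix $A\ge3$ and put $\epsilon=\sqrt{A\log p/n}$.
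6. Dropping the index $k$ gives a $K$-tuple, such as $W=(W_k)$. Tuples are multiplied and inverted componentwise, and $\|X\|^2=\sum_k\|X_k\|_F^2$. The tuple $u\otimes B$ has components $u_kB$.

**Lemma 1.** *There is a constant $C$ such that, if $n\ge CAKs\log p$, then with probability at least $1-4K^2p^{2-A}$ problem (1) has a local minimizer with $I_r=I_r^*$ and*

$$\sqrt K\|\Delta_0\|_F\le C(\sqrt{s_0}\,\epsilon+Ks\epsilon^2),\quad \|\Delta_r\|_F\le C(\sqrt{s_r}\,\epsilon+Ks\epsilon^2),\quad |u_{kr}-u_{kr}^*|\le C(\epsilon+Ks\epsilon^2)\tag{2}$$

*for all $k$ and $r$. In particular, if $n\ge CA(Ks)^2\log p/s_{\min}$, this minimizer satisfies*

$$\|\Delta_0\|_F\le M_0\sqrt{\frac{s_0\log p}{nK}},\quad \|\Delta_{ar}\|_F\le M_{ar}\sqrt{\frac{(s_r+s_a)\log p}{n|I_{ar}|}},\quad |u_{kr}-u_{ka}^*|\le M_k\sqrt{\frac{s_r\log p}{n}}\tag{3}$$

*whenever $k\in I_{ar}$, with $M_0=M_k=2C\sqrt A$ and $M_{ar}=2C\sqrt{A|I_a^*|}$.*

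**Remark 1.** Display (3) is the conclusion of Lemma 1 of Hu (2021). Our constants do not depend on $n$, $p$ or the sparsity levels. The dependence on group size and on $\theta_r$ is already present in Hu's argument, which needs $M_{ar}\gtrsim|I_{ar}|$ and $M_k\sqrt{s_r}\|\Theta_r\|_F\gtrsim1$.

Hu states no threshold for $n$, but one is necessary. If $s_0=p^2$, stationarity in $\Theta_0$ gives $\sum_kS_k=\sum_k\Omega_k^{-1}\succ0$, which is impossible when $nK<p$. For bounded $K$ and comparable $s_r$, both of our thresholds are the usual $n\gtrsim s\log p$. Between the two thresholds, (2) gives (3) with the constants multiplied by at most $\sqrt{Ks/s_{\min}}$. We do not claim that the second threshold is optimal.

Once $Ks\epsilon\le1$, (2) also removes the factor $\sqrt{s_r}$ from the bound on $u_{kr}$. Hu's Remark 1 anticipates such a sharpening.

**Remark 2.** Hu uses a boundary argument of the kind in Rothman et al. (2008). It splits the noise into three sums, bounds the cross terms of a quadratic, and balances three families of constants on the boundary of a box. Its final calculation covers only the points where all the inequalities defining the box are tight.

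We replace these steps by one expansion of the gradient. Comparing an estimator with its linearization is classical: see Hjort and Pollard (1993) and, closest to our use, Kuchibhotla (2018, Theorem 2.2), who works with Hessians and a fixed point theorem. Here the first-order condition on a ball suffices. The last paragraph of the proof is an almost-sure version of the fact that sparsity constraints are generically active (Lämmel and Shikhman, 2019). None of these results is invoked. We use only the tail bound proved in Lemma 4.

*Proof.* For $0\le r\le R$, fix a symmetric index set $T_r\supseteq\operatorname{supp}\Theta_r^*$ that is maximal subject to $|T_r|\le s_r$. Let $E$ be the linear space of tuples

$$X=\mathbf 1\otimes B_0+\sum_{r=1}^R(u_r^*\otimes B_r+v_r\otimes\Theta_r^*),$$

where $B_r$ is symmetric and supported on $T_r$, and $v_r$ is supported on $I_r^*$ and orthogonal to $\mathbf 1$ and $u_r^*$. The summands are orthogonal, so

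$$\|X\|^2=K\|B_0\|_F^2+\sum_{r=1}^R\big(\|B_r\|_F^2+\theta_r^2\|v_r\|^2\big).$$

Call the entries of $\sqrt KB_0$, $B_r$ and $\theta_rv_r$ on these supports the *coordinates* of $X$. There are at most $s+K\le Ks$ of them, and each is a linear functional of norm at most one. The parameters $(u_r^*+v_r,\ \Theta_r^*+B_r)$ give the precision matrices

$$\Omega(X)=\Omega^*+X+Q(X,X),\qquad Q(X,Y):=\sum_{r=1}^Rv_r(X)\otimes B_r(Y),$$

and $\|Q(X,Y)\|\le\kappa\|X\|\|Y\|$. Let $f(X)$ be the value of $\mathcal L$ at $\Omega(X)$.

*The linearized solution.* Let $P$ be the orthogonal projection onto $E$, and put $HX=P(\Sigma X\Sigma)$. Then $H\succeq\kappa^{-2}$ on $E$. Define $Z=-H^{-1}PW$.

Each coordinate of $Z$ is a fixed linear functional of $W$ of norm at most $\kappa^2$. So is each of the at most $Ks$ entries $W_{k,ij}$ with $k\in I_r^*$ and $(i,j)\in T_r$. By Lemma 4, all these numbers are at most $3\kappa^3\epsilon$ in absolute value, except with probability at most $4Ksp^{-A}\le4K^2p^{2-A}$. We work on this event. Both $Z$ and this list of entries of $W$ then have norm at most

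$$\delta:=3\kappa^3\sqrt{Ks}\,\epsilon,$$

which is as small as we wish when $C$ is large.

*The expansion.* Let $\|X\|\le2\delta$. The Neumann series shows that $\Omega(X)\succ0$ and $S-\Omega(X)^{-1}=W+\Sigma X\Sigma+O(\delta^2)$. The derivative of $\Omega$ at $X$ is $J_XY=Y+Q(X,Y)+Q(Y,X)$. Its last two terms have total norm at most $4\kappa\delta\|Y\|$, and they meet $W$ only in the entries listed above. Hence

$$\nabla f(X)=J_X^\top\big(S-\Omega(X)^{-1}\big)=PW+HX+O(\delta^2)=H(X-Z)+O(\delta^2).\tag{4}$$

Let $\hat X$ minimize $f$ on the ball $\|X\|\le2\delta$. This ball is convex and contains $Z$, so

$$0\ge\langle\nabla f(\hat X),\hat X-Z\rangle\ge\kappa^{-2}\|\hat X-Z\|^2-O(\delta^2)\|\hat X-Z\|.$$

Thus $\|\hat X-Z\|=O(\delta^2)=O(Ks\epsilon^2)$, and $\hat X$ is interior to the ball. Every coordinate of $Z$ is $O(\epsilon)$, and $B_r$ accounts for at most $s_r$ coordinates. Therefore the parameters of $\hat X$ satisfy (2).

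To restore unit norm, divide $u_r^*+v_r$ by its length $c_r=1+O(\delta^2/\theta_r^2)$ and multiply $\Theta_r^*+B_r$ by $c_r$. This leaves $\Omega$ unchanged and moves each parameter by $O(\delta^2)$, so (2) persists. Under the second threshold, $Ks\epsilon^2\le\sqrt{s_{\min}}\,\epsilon$. This gives (3), because $I_{ar}$ is empty for $a\ne r$.

*Local minimality in (1).* Suppose that the point just constructed has $\operatorname{supp}\Theta_r=T_r$ and $\operatorname{supp}u_r=I_r^*$ for all $r$. Nearby feasible points have the same supports, by the maximality of $T_r$ and the membership constraint. After the rescaling $(u_r,\Theta_r)\mapsto(u_r/\langle u_r,u_r^*\rangle,\ \langle u_r,u_r^*\rangle\Theta_r)$, they correspond to points of $E$ near $\hat X$. So our point is a local minimizer of (1).

The supposition holds almost surely. It can fail only if $\hat X$ lies in a fixed finite union of affine hyperplanes of $E$. On our ball, $J_X^\top|_E=\mathrm{Id}+O(\delta)$ is invertible. So for fixed $S-PS$, the equation $\nabla f(X)=0$ in (4) expresses $PS\in E$ as a smooth function of $X$, and such a function maps hyperplanes to null sets. Finally, $\Theta_0^*=K^{-1}\sum_k\Omega_k^*\succ0$ gives $n\ge s_0\ge p$, so $S$ has a density. By Fubini's theorem, failure has probability zero. □

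## 2 Soft Constraint

We now remove the constraints $\|\Theta_r\|_0\le s_r$ from (1), keep the others, and solve

$$\min_{U,\Theta_r}\quad\mathcal Q=\mathcal L+\lambda\Big[K\|\Theta_0\|_1+\sum_{r=1}^R|I_r|\,\|\Theta_r\|_1\Big],\tag{5}$$

where $\|\cdot\|_1$ is the entrywise norm.

**Notations.**

1. The notation of Section 1 remains in force, now with $s_r=\|\Theta_r^*\|_0$.
2. Put $w_0=K$, $w_r=|I_r^*|$ and $m=\min_rw_r$. Let $u_{\min}\le1/\sqrt2$ be the smallest nonzero $|u_{kr}^*|$.
3. The total error $\rho$ is defined by $\rho^2=K\|\Delta_0\|_F^2+\sum_{r=1}^R\big(\|\Delta_r\|_F^2+\theta_r^2\|u_r-u_r^*\|^2\big)$.

**Lemma 2.** *Suppose that $3\kappa\epsilon/\sqrt m\le\lambda\le\Lambda\epsilon/\sqrt K$ and $n\ge CA\Lambda^2Ks\log p/u_{\min}^2$, with $C$ large enough. With probability at least $1-4Kp^{2-A}$, problem (5) has a local minimizer with $I_r=I_r^*$ for all $r$ and*

$$\rho\le L\sqrt{\frac{s\log p}{n}},\qquad L=48\kappa^2\Lambda\sqrt{AK}.$$

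*Consequently, whenever $k\in I_{ar}$,*

$$\|\Delta_0\|_F\le M_0\sqrt{\frac{s_0\log p}{nK}},\quad\|\Delta_{ar}\|_F\le M_{ar}\sqrt{\frac{s_a\log p}{n|I_{ar}|}},\quad|u_{kr}-u_{ka}^*|\le M_k\sqrt{\frac{p^2\log p}{n}},\tag{6}$$

*with $M_0=L\sqrt{s/s_0}$, $M_{ar}=L\sqrt{|I_a^*|s/s_a}$ and $M_k=\kappa L\sqrt{R+1}$.*

**Remark 3.** Display (6) is the conclusion of Lemma 2 of Hu (2021). The range of $\lambda$ is Hu's, read over the nonempty sets $I_{ar}$. Our constants depend on $K$ and on $s/s_r$, so we do not obtain (6) uniformly in the sparsity levels. Lemma 3 shows that the uniform statement is false.

The proof uses the curvature bound of Rothman et al. (2008), the usual decomposability of the $\ell_1$ norm (Negahban et al., 2012), and Hu's splitting of the noise. The simplification is the exact identity (7), which leaves no cross term to balance.

*Proof.* Let $\mathcal A$ be the set of parameters with each $u_r$ a centered unit vector supported in $I_r^*$, and with $\rho\le u_{\min}/(2\kappa)$. It is compact. On it, $I_r=I_r^*$ and $\|\Delta_r\|_F\le\theta_r/2$ for $r\in[R]$.

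Put $D=\Omega-\Omega^*$. Centering, the disjointness of the groups, and $2\langle u_r,u_r^*\rangle=2-\|u_r-u_r^*\|^2$ give

$$\|D\|^2=K\|\Delta_0\|_F^2+\sum_{r=1}^R\Big(\|\Delta_r\|_F^2+\langle\Theta_r,\Theta_r^*\rangle\,\|u_r-u_r^*\|^2\Big).\tag{7}$$

Hence $\rho^2/2\le\|D\|^2\le3\rho^2/2<(2\kappa)^{-2}$. The matrices on the segment from $\Omega^*$ to $\Omega$ therefore have eigenvalues in $(0,2\kappa]$, and Taylor's theorem gives

$$\mathcal L-\mathcal L^*\ge\langle W,D\rangle+\frac{\rho^2}{16\kappa^2}.$$

By Lemma 4, with the stated probability,

$$\Big\|\sum_kW_k\Big\|_{\max}\le3\kappa\sqrt K\epsilon,\qquad\|W_k\|_{\max}\le3\kappa\epsilon,\qquad|\langle W_k,\Theta_r^*\rangle|\le3\kappa\theta_r\epsilon$$

for all $r\in[R]$ and $k\in I_r^*$. For such $k$ we have $D_k=\Delta_0+u_{kr}\Delta_r+(u_{kr}-u_{kr}^*)\Theta_r^*$. Since $\|u_r\|_1\le\sqrt{w_r}$ and $3\kappa\epsilon\sqrt{w_r}\le\lambda w_r$, it follows that

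$$|\langle W,D\rangle|\le\lambda\sum_{r=0}^Rw_r\|\Delta_r\|_1+3\kappa\sqrt K\epsilon\rho.$$

Splitting $\Delta_r$ along the support of $\Theta_r^*$ gives $\|\Theta_r\|_1-\|\Theta_r^*\|_1\ge\|\Delta_r\|_1-2\sqrt{s_r}\|\Delta_r\|_F$. At a minimizer of $\mathcal Q$ on $\mathcal A$, these bounds combine to

$$0\ge\mathcal Q-\mathcal Q^*\ge\frac{\rho^2}{16\kappa^2}-\big(2\lambda K\sqrt s+3\kappa\sqrt K\epsilon\big)\rho\ge\frac{\rho^2}{16\kappa^2}-3\Lambda\sqrt{Ks}\,\epsilon\rho.$$

The last step uses $\Lambda\ge3\kappa$, which follows from the range of $\lambda$. This proves the bound on $\rho$. By the condition on $n$, it also gives $\rho<u_{\min}/(2\kappa)$. Nearby feasible points have the same groups and so lie in $\mathcal A$. The minimizer is thus a local minimizer of (5). □

**Lemma 3.** *Let $K=4$, $R=2$, $u_1^*=(1,-1,0,0)^\top/\sqrt2$, $u_2^*=(0,0,1,-1)^\top/\sqrt2$, and*

$$\Theta_0^*=I+p^{-3}\mathbf 1\mathbf 1^\top,\qquad\Theta_r^*=-\tfrac9{10}\sqrt2\,e_re_r^\top\quad(r=1,2),$$

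*so that $\kappa=10$ is admissible. Let $p\to\infty$, with any $n\ge p^9$ and $\lambda\asymp\sqrt{\log p/n}$. For any fixed constants $M_0,M_{ar},M_k$, the probability that (5) has a local minimizer satisfying (6) tends to zero.*

*Proof.* In this proof, $O(\cdot)$ may depend on the constants in the statement. By Markov's inequality, with probability tending to one,

$$\sum_k\sum_{j\ge3}W_{k,1j}^2\le\frac{p\sqrt{\log p}}n=o(p\lambda^2).$$

Suppose that this holds, that $p$ is large, and that a local minimizer satisfies (6).

Each column of a feasible $U$ has exactly two nonzero entries, equal to $\pm1/\sqrt2$. No $\Theta_r$ can be close to both $\Theta_1^*$ and $\Theta_2^*$. So (6) forces $U=U^*$ after relabeling the groups. It also gives $\|\Delta_1\|_F,\|\Delta_2\|_F=O(\lambda)$ and $\|\Delta_0\|_F=O(p\lambda)=o(p^{-3})$. In particular, all entries of $\Theta_0$ are positive.

By averaging, there is a $j\ge3$ at which the $(1,j)$ entries of $W_1,\dots,W_4,\Delta_1,\Delta_2$ are all $o(\lambda)$. Each $\Sigma_k$ is within $O(p^{-2})$, in operator norm, of a diagonal matrix with $(j,j)$ entry $1$ and $(1,1)$ entry $\sigma_k$, where $\sigma=(10,\frac{10}{19},1,1)$. With $D=\Omega-\Omega^*$ we obtain

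$$g_k:=(S_k-\Omega_k^{-1})_{1j}=(W_k+\Sigma_kD_k\Sigma_k)_{1j}+O(p^2\lambda^2)=\sigma_k(\Delta_0)_{1j}+o(\lambda).$$

Optimality in the $(1,j)$ entries of $\Theta_0$ and $\Theta_1$ requires

$$g_1+g_2+g_3+g_4=-4\lambda,\qquad|g_1-g_2|\le2\sqrt2\,\lambda.$$

The equation yields

$$\frac{|g_1-g_2|}{\lambda}\longrightarrow\frac{4(\sigma_1-\sigma_2)}{\sum_k\sigma_k}=\frac{360}{119}>3,$$

which contradicts the inequality. □

**Lemma 4.** *If $\epsilon\le1/4$, then every fixed tuple $F$ of symmetric matrices satisfies*

$$\mathbb P\big(|\langle F,W\rangle|>3\kappa\|F\|\epsilon\big)\le2p^{-A}.$$

*Proof.* This is the standard Chernoff calculation for Gaussian quadratic forms, as in Laurent and Massart (2000). We may scale $F\neq0$ so that $\kappa\|F\|=1$. The eigenvalues $a_{kj}$ of the matrices $\Sigma_k^{1/2}F_k\Sigma_k^{1/2}$ then satisfy $\sum_{k,j}a_{kj}^2\le1$, and

$$n\langle F,W\rangle=\sum_{i=1}^n\sum_{k,j}a_{kj}(\xi_{ikj}^2-1)$$

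with independent standard normal $\xi_{ikj}$. For $|x|\le1/4$ we have $\log\mathbb Ee^{x(\xi^2-1)}=-x-\frac12\log(1-2x)\le2x^2$. Hence $\mathbb E\exp(\pm\epsilon n\langle F,W\rangle)\le e^{2n\epsilon^2}$. Markov's inequality bounds each tail by $e^{-n\epsilon^2}=p^{-A}$. □
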